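# COMPUTING THE MINIMUM ERROR OF ε-OPTIMAL SOLUTIONS OVER BIDIRECTIONAL NETWORKS: BOUNDS INDEPENDENT OF THE NUMBER OF AGENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lou and Wang studied how $n$ agents, each holding one convex objective, can estimate the least $\varepsilon$ for which one point is $\varepsilon$-optimal for all objectives. We consider this problem for $L$-Lipschitz convex objectives on a compact convex set of radius $R$. On any connected bidirectional network of diameter $D$ with a given shortest-path tree, we compute the minimum error to accuracy $\epsilon$ using $O(DLR/\epsilon)$ communication rounds and $O((LR/\epsilon)^2)$ subgradient evaluations per agent. Each message consists of one vector and one scalar. The constants are absolute, and the bounds hold for every $n$ and every $0<\epsilon\le LR$. They remain valid when the largest error is replaced by a power mean of any order $p\ge1$. For the minimum error problem with $\epsilon\le LR/12$, both bounds are optimal on every such network among deterministic algorithms in high dimension. On general strongly connected digraphs, we compute the minimum error with the same order of evaluations and at most $O(\sqrt{\ln n})$ times as many rounds.

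**Key words:** *multi-objective optimization, distributed min-max optimization, ε-optimal solutions, communication complexity*

**Mathematics Subject Classification:** *90C29, 90C25, 68W15*

## 1 Introduction

A decision-maker with several objectives may first want to know how strongly they conflict. For convex objectives $f_1,\dots,f_n$ with minima $f_i^*$ over a set $X$, Lou and Wang [8] measured the conflict by the *minimum error*
$$M=\min_{x\in X}\max_{1\le i\le n}\big(f_i(x)-f_i^*\big).$$
It vanishes exactly when the objectives have a common optimal solution. They asked how to compute $M$ when each objective is private to one agent of a network and the numbers $f_i^*$ are unknown.

Their method replaces the maximum by a sum of $p$-th powers. Theorem 3.3 and Corollary 3.4 of [8] give an error $O((\ln k)^2/\sqrt k)$ for this sum after $k$ iterations. The constants depend on $n$ and on the weights of the graph, and can grow exponentially with $p$. Theorem 4.2 of [8] then encloses $M$ in an interval of length at least $(1-n^{-1/p})M$. A small length $\epsilon$ therefore needs $p$ of order at least $M\ln n/\epsilon$.

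Faster methods are now available, and we review them in Section 3.1. On a general graph they still pay for the number of agents. One can forward the linear models of all agents to a server, which congests the links. One can instead average these models with entropic weights, which costs a factor $\sqrt{\ln n}$. We show that neither cost is necessary when links are bidirectional. In our algorithm each agent merges the models of its children in a tree into one affine function, and corrects the loss from merging through feedback from its parent.

Our results, for Lipschitz convex objectives on a compact convex set, are the following.

- On a connected bidirectional network with a given shortest-path tree, we enclose $M$ in an interval of length $\epsilon$ using $4DB+2D$ rounds and $17B^2+1$ subgradient evaluations per agent, where $B=\lceil 3LR/\epsilon\rceil$. No relation between $\epsilon$ and $n$ is needed. The same bounds hold for the power mean of every order $p\ge1$.
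- For computing $M$ with $\epsilon\le LR/12$, both counts are optimal up to absolute constants on each such network. The lower bound covers deterministic algorithms in high dimension, even with messages of unlimited length.
- On arbitrary strongly connected digraphs, the setting of [8], we compute $M$ with $O(B^2)$ evaluations per agent and $O(DB\min\{B,\sqrt{\ln n}\})$ rounds. We use two given shortest-path trees in place of doubly stochastic weights.

Section 2 describes the problem and the cost model. Section 3 reviews earlier algorithms, presents ours and proves its convergence. Section 4 derives the estimate of the minimum error. Section 5 contains the lower bounds, Section 6 treats directed graphs, and Section 7 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation and Terminology

We write $\|\cdot\|$ for the Euclidean norm, $z'$ for the transpose of $z$, and $P_X$ for the projection onto $X$. A *linearization* of a convex function $g$ at $z$ is a function $g(z)+y'(x-z)$ with $y\in\partial g(z)$. A *cut* of $g$ is an affine function that is at most $g$ on $X$.

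Let $p\in[1,\infty]$, and let $\pi$ be a vector of positive weights with sum one. With $a_+=\max\{a,0\}$, put
$$\rho_\pi(v)=\Big(\sum_j\pi_j(v_j)_+^p\Big)^{1/p}\quad(p<\infty),\qquad \rho_\pi(v)=\max_j\,(v_j)_+\quad(p=\infty).$$
This function is convex, positively homogeneous and nondecreasing, and $\rho_\pi(\mathbf 1)=1$. Hence there is a compact convex set $\Lambda_\pi$ such that
$$\rho_\pi(v)=\max_{\lambda\in\Lambda_\pi}\lambda'v,\qquad \Lambda_\pi\subseteq\{\lambda\ge0:\ \mathbf 1'\lambda\le1\}.\tag{2.1}$$
We omit the subscript for $n$ equal weights.

### 2.2 Common Optimal Solutions and ε-Optimal Solutions

The following assumption is in force throughout. Placing the origin in $X$ is only a translation.

**Assumption 2.1.** The set $X\subset\mathbb R^m$ is compact and convex, $0\in X$, and $\|x\|\le R$ on $X$. The functions $f_1,\dots,f_n:\mathbb R^m\to\mathbb R$, $n\ge2$, are convex, and their subgradients at points of $X$ have norm at most $L$.

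**Definition 2.1** ([8]). A point $x\in X$ is an *$\varepsilon$-optimal solution* if $f_i(x)\le f_i^*+\varepsilon$ for all $i$, where $f_i^*=\min_Xf_i$. A $0$-optimal solution is a *common optimal solution* (COS).

We consider the family of problems
$$M_p=\min_{x\in X}F(x),\qquad F(x)=\rho\big(f_1(x)-f_1^*,\dots,f_n(x)-f_n^*\big).\tag{2.2}$$
Then $M_\infty=M$. For finite $p$, the number $M_p^p$ is the optimal value of the sum problem in [8, Theorem 3.3].

### 2.3 Problem Formulation

The agents are the nodes of a fixed strongly connected digraph of diameter $D$. The network is *bidirectional* if the reverse of each arc is also an arc. All agents know $X$, $L$, $R$ and $D$. We count two operations.

- In a *call*, agent $i$ chooses $x\in X$ and obtains $f_i(x)$ and a subgradient of $f_i$ at $x$.
- In a *round*, each arc carries one message of at most $m+1$ real numbers.

Computation on data that an agent already holds is not counted. Shortest-path trees into and out of agent 1 are fixed beforehand. Like the weights in [8], they depend only on the graph. For finite $p$, each agent also knows the sizes of its children's subtrees.

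Our question is:

*How many rounds and calls are needed to compute $M$ to accuracy $\epsilon$, and must these numbers grow with $n$?*

## 3 Distributed Cut-Passing Algorithms

### 3.1 Literature Review on Distributed Min-Max Algorithms

Srivastava, Nedić and Stipanović [14] proved convergence of penalty and primal-dual methods for minimizing a maximum over a network. Bürger, Notarstefano and Allgöwer [4] proved convergence of a method in which agents exchange cutting planes. More recently, Luo, Wang and Liu [9] obtained an $O(\epsilon^{-3})$ stationarity bound for smooth nonconvex objectives. Bai et al. [3] treated stochastic worst-agent losses with $O((\ln n)^2/(\epsilon^2\sqrt{\chi}))$ exchanges per link, where $\chi$ is the spectral gap. Zhang et al. [17] studied the centralized stochastic problem with unknown $f_i^*$. As in their multi-stage method, we estimate these minima first.

For *averages* of Lipschitz convex functions, Lan, Lee and Zhou [6] and Scaman et al. [13] achieved $O(1/\epsilon)$ rounds and $O(1/\epsilon^2)$ calls, with round bounds depending on the spectrum of the network. We adopt their idea of solving local proximal problems inexactly between exchanges. Applying their results to the exact penalty form of a maximum introduces Lipschitz constants of order $nL$.

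The closest work is that of Lan and Zhang [7]. On a star network they obtained the optimal $O(1/\epsilon)$ rounds, independently of $n$, for a class of problems that includes the maximum. Their workers compute exact proximal maps of conjugate functions, and their server receives all $n$ affine models in every iteration. Relaying these models through a bottleneck link takes order $n$ rounds. Methods with a separate entropic step for the weights, such as mirror prox [11] and the sequential dual method discussed in [7], need only sums of models but lose a factor $\sqrt{\ln n}$.

### 3.2 A Distributed Cut-Passing Algorithm

In Sections 3 and 4 the network is bidirectional. Let $g_i=f_i-w_i$, where $w_i$ is any number known to agent $i$. We minimize
$$G(x)=\rho(g_1(x),\dots,g_n(x))$$
over $X$. Fix $\mu>0$ and integers $B\ge1$ and $K\ge2$, and put $\delta=16\mu L^2/K$.

All calls are made within the following local routine. It consists of null steps of an aggregated bundle method, and estimates of this type are known [2, 5]. We prove the version we need.

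**Lemma 3.1.** *Given $c\in\mathbb R^m$, agent $i$ can find with $K$ calls a point $z\in X$ and a cut $\ell$ of $g_i$ such that*
$$\nabla\ell=\frac{c-z}{\mu},\qquad g_i(z)\le\ell(z)+\delta,\qquad \|\nabla\ell\|\le2L+\frac{\operatorname{dist}(c,X)}{\mu}.\tag{3.1}$$

*Proof.* Put $C=8\mu L^2$ and $d(a)=\min_{x\in X}\{a(x)+\|x-c\|^2/(2\mu)\}$. We construct convex combinations $a_s$ of linearizations of $g_i$ at points of $X$. The minimum defining $d(a_s)$ is attained at $z_s=P_X(c-\mu\nabla a_s)$. Set
$$\gamma_s=g_i(z_s)-a_s(z_s),\qquad \Delta_s=d(g_i)-d(a_s),$$
so that $0\le\Delta_s\le\gamma_s$.

Let $a_1$ be a linearization at $P_X(c)$. Since $\|z_1-P_X(c)\|\le\mu L$, we have $\Delta_1\le\gamma_1\le2\mu L^2=C/4$.

Let $\hat a_s$ be a linearization at $z_s$. For $\theta\in[0,1]$, strong convexity gives
$$d\big((1-\theta)a_s+\theta\hat a_s\big)\ge d(a_s)+\theta\gamma_s+\min_{\zeta\ge0}\Big\{\frac{\zeta^2}{2\mu}-2L\theta\zeta\Big\}=d(a_s)+\theta\gamma_s-\frac{C\theta^2}{4}.$$
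If $\Delta_s\le C/4$, the case $\theta=1$ shows that $\gamma_s\le C/2$. We may therefore take $\theta=2\gamma_s/C$ and $a_{s+1}=(1-\theta)a_s+\theta\hat a_s$. This yields
$$\Delta_{s+1}\le\Delta_s-\gamma_s^2/C\le\Delta_s-\Delta_s^2/C,$$
and by induction $\Delta_s\le C/(s+3)$.

With $K$ calls the agent learns $\gamma_1,\dots,\gamma_{K-1}$. Summing the first of the last two inequalities over $\lfloor K/2\rfloor\le s\le K-1$ gives $(K/2)\min_s\gamma_s^2\le2C^2/K$. Thus $\gamma_s\le2C/K=\delta$ for some $s\le K-1$.

For this $s$, let $z=z_s$ and $\nu=(c-\mu\nabla a_s-z)/\mu$. The vector $\nu$ is normal to $X$ at $z$, and $\|\nu\|\le L+\operatorname{dist}(c,X)/\mu$. Hence $\ell(x)=a_s(x)+\nu'(x-z)$ is a cut satisfying (3.1). □

Consider the shortest-path tree rooted at agent 1. Agent $i$ has depth $d_i\le D$, set of children $\mathcal C_i$, and parent $\mathrm{pa}(i)$ if $i\ne1$. Its subtree has $n_i$ nodes. Let $\rho_i$ be the function $\rho_\pi$ with weight $1/n_i$ for agent $i$ and weight $n_j/n_i$ for each $j\in\mathcal C_i$. For $p=\infty$ these weights play no role. The recursion
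$$G_i=\rho_i\big(g_i,(G_j)_{j\in\mathcal C_i}\big)\tag{3.2}$$
gives $G_1=G$.

Let $Y=\{y:\|y\|\le\mu L\}$. Put $X_1=X$, and $X_i=\mathbb R^m$ for $i\ne1$. Start with $r^1=0$ and $s_i^1=e_i^1=0$. The root keeps $e_1^t=0$ for all $t$. Stage $b=1,\dots,B$ has three parts.

**(a)** Each agent applies Lemma 3.1 with $c=r^b+s_i^b$ and obtains $z_i^b$ and $\ell_i^b$.

**(b)** For $t\in T_b=\{(b-1)D+1,\dots,bD\}$, agent $i$ receives an affine function $h_j^t$ from each child and computes
$$\varphi_i^t=\rho_i\big(\ell_i^b,(h_j^t)_{j\in\mathcal C_i}\big),\qquad u_i^t=\arg\min_{x\in X_i}\Big\{\varphi_i^t(x)+\frac{\|x-r^b-e_i^t\|^2}{2\mu}\Big\}.\tag{3.3}$$
It sends $u_i^t$ to its children. If $i\neq1$, it sends its parent the function
$$h_i^t(x)=\varphi_i^t(u_i^t)+\frac1\mu\,(r^b+e_i^t-u_i^t)'(x-u_i^t).\tag{3.4}$$
When the parent's point arrives, it sets
$$e_i^{t+1}=P_Y\big(e_i^t+u_{\mathrm{pa}(i)}^t-u_i^t\big).\tag{3.5}$$

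**(c)** Each agent computes $v_i^b=\frac1D\sum_{t\in T_b}u_i^t$ and
$$s_i^{b+1}=P_Y\big(s_i^b+v_i^b-z_i^b\big).\tag{3.6}$$
The root broadcasts $r^{b+1}=v_1^b$.

The output is $\bar x=\frac1B\sum_{b=1}^Br^{b+1}$, which every agent knows. Since $r^b\in X$ and $s_i^b\in Y$, (3.1) gives $\|\nabla\ell_i^b\|\le3L$.

**Remark 3.2.** At the root, (3.3) is a joint proximal step of the kind used by the server in [7]. For $p=\infty$ it is a quadratic program over $X_i$ with $|\mathcal C_i|+2$ affine pieces. The correction (3.5) resembles those in resolvent splitting for sums of operators [10, 16]. The additional difficulty here is that the weight a parent gives to a child can change arbitrarily between steps. Our analysis does not need to control these weights, and this is why no entropy term appears.

### 3.3 A Convergence Result

The next lemma bounds the total loss across one link by a constant, however many steps are taken.

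**Lemma 3.3.** *Let $r_t,z_t,v_t\in\mathbb R^m$ for $1\le t\le T$. Let $e_1=0$ and $e_{t+1}=P_Y(e_t+v_t-z_t)$. Suppose that $\ell_t$ is affine with $\nabla\ell_t=(r_t+e_t-z_t)/\mu$, and that $\alpha$ is affine with $\|\nabla\alpha\|\le L$. Then the functions $W_t(x)=\ell_t(x)-\alpha(x)+\|x-r_t\|^2/(2\mu)$ satisfy*
$$\sum_{t=1}^TW_t(v_t)\ge\sum_{t=1}^TW_t(z_t)-\frac{\mu L^2}{2}.$$

*Proof.* Put $y=\mu\nabla\alpha\in Y$. The quadratic $W_t$ has Hessian $I/\mu$, and its gradient at $z_t$ is $(e_t-y)/\mu$. Therefore
$$2\mu\big(W_t(v_t)-W_t(z_t)\big)=\|e_t+v_t-z_t-y\|^2-\|e_t-y\|^2\ge\|e_{t+1}-y\|^2-\|e_t-y\|^2.$$
Sum over $t$ and use $\|e_1-y\|\le\mu L$. □

**Theorem 3.4.** *Let Assumption 2.1 hold, let the network be connected and bidirectional, and let $p\in[1,\infty]$. Algorithm (a)–(c) uses at most $4DB$ rounds and $BK$ calls per agent, and*
$$G(\bar x)-\min_XG\le\frac{R^2}{2\mu B}+\frac{\mu L^2}{B}+\frac{16\mu L^2}{K}.\tag{3.7}$$
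*For $\mu=R/(2L)$ and $K=16B$, the right-hand side equals $2LR/B$.*

*Proof.* We begin with the schedule. Within a stage, agent $i$ performs its $k$-th step of (b) after $2(k-1)+D-d_i$ rounds. Its children performed their $k$-th steps one round earlier, and its parent performed its $(k-1)$-th step one round earlier. The required messages have therefore arrived. The root finishes after $3D-2$ rounds. One more round delivers its last point, and $D$ rounds suffice for the broadcast. So a stage takes fewer than $4D$ rounds. Calls occur only in (a).

Write $q^b(x)=\|x-r^b\|^2/(2\mu)$, and let $\sum_{b,t}$ denote summation over $1\le b\le B$ and $t\in T_b$.

*An upper bound at the root.* For $i\ne1$, the optimality condition in (3.3) says that $\nabla h_i^t\in\partial\varphi_i^t(u_i^t)$. Thus $h_i^t\le\varphi_i^t$. Since $\rho_i$ is nondecreasing, induction from the leaves gives $\varphi_i^t\le G_i$ on $X$ for every $i$.

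Let $x^*$ minimize $G$ over $X$. Strong convexity of the root's problem gives
$$(\varphi_1^t+q^b)(u_1^t)\le G(x^*)+\frac{\|x^*-r^b\|^2-\|x^*-u_1^t\|^2}{2\mu}.$$
The mean of $\|x^*-u_1^t\|^2$ over $T_b$ is at least $\|x^*-r^{b+1}\|^2$. Summing, we obtain
$$\frac1D\sum_{b,t}(\varphi_1^t+q^b)(u_1^t)\le B\,G(x^*)+\frac{R^2}{2\mu}.\tag{3.8}$$

*Comparison functions.* Let $\alpha_i$ be a linearization of $g_i$ at $\bar x$. Choose weights $(\lambda_{ii},(\lambda_{ij})_{j\in\mathcal C_i})$ that attain the maximum in (2.1) for $\rho_i$ at $(g_i(\bar x),(G_j(\bar x))_{j\in\mathcal C_i})$. Starting from the leaves, define the affine functions
$$\beta_i=\lambda_{ii}\alpha_i+\sum_{j\in\mathcal C_i}\lambda_{ij}\beta_j.$$
By (2.1) and (3.2), $\beta_i(\bar x)=G_i(\bar x)$ and $\|\nabla\beta_i\|\le L$. These functions do not depend on $t$ and are used only in the proof. Put
$$S_i=\frac1D\sum_{b,t}(\varphi_i^t-\beta_i+q^b)(u_i^t),\qquad \omega=B\delta+\frac{\mu L^2}{2}.$$

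*A lower bound on $S_i$.* By (3.1), $(\ell_i^b-\alpha_i+q^b)(z_i^b)\ge-\delta$. Lemma 3.3, applied to the recursion (3.6), gives
$$\sum_{b}(\ell_i^b-\alpha_i+q^b)(v_i^b)\ge-\omega.\tag{3.9}$$
By Jensen's inequality,
$$A_{ii}:=\frac1D\sum_{b,t}(\ell_i^b-\alpha_i+q^b)(u_i^t)\ge-\omega.$$

For $j\in\mathcal C_i$, apply Lemma 3.3 to the recursion (3.5) of agent $j$ over all $BD$ steps, with $\alpha=\beta_j$. Since $h_j^t(u_j^t)=\varphi_j^t(u_j^t)$, we get
$$A_{ij}:=\frac1D\sum_{b,t}(h_j^t-\beta_j+q^b)(u_i^t)\ge S_j-\frac{\mu L^2}{2D}.\tag{3.10}$$

By (2.1), $\varphi_i^t\ge\lambda_{ii}\ell_i^b+\sum_{j\in\mathcal C_i}\lambda_{ij}h_j^t$ on all of $\mathbb R^m$. The weights are nonnegative with sum at most one, and $q^b\ge0$. Consequently
$$S_i\ge\lambda_{ii}A_{ii}+\sum_{j\in\mathcal C_i}\lambda_{ij}A_{ij}\ge\min\Big\{-\omega,\ \min_{j\in\mathcal C_i}S_j-\frac{\mu L^2}{2D}\Big\},$$
where the second entry is absent at a leaf. Induction from the leaves yields $S_i\ge-\omega-(D-d_i)\mu L^2/(2D)$. In particular,
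$$S_1\ge-B\delta-\mu L^2.$$

*Conclusion.* The function $\beta_1$ is affine and $\bar x$ is the mean of the points $u_1^t$. Hence
$$\frac1D\sum_{b,t}\beta_1(u_1^t)=B\,G(\bar x).\tag{3.11}$$
The left-hand side of (3.8) thus equals $S_1+B\,G(\bar x)$. Dividing by $B$ proves (3.7). □

## 4 Minimum Error Estimation

We now choose the shifts $w_i$ and turn Theorem 3.4 into a two-sided estimate.

---

**Algorithm 1** Minimum Error Estimation by Cut Passing

**Input:** $\epsilon>0$, $p\in[1,\infty]$, $B=\lceil3LR/\epsilon\rceil$.

**Output:** $\widehat M$ and $\bar x$ at every agent.

**Step 1:** Each agent runs the projected subgradient method on $f_i$ from $0$, with stepsize $R/(LB)$ and $B^2$ calls. Let $w_i$ be the smallest value observed.

**Step 2:** Run (a)–(c) with $\mu=R/(2L)$ and $K=16B$ to obtain $\bar x$.

**Step 3:** Evaluate $U=G(\bar x)$ along the tree by (3.2), broadcast it, and set $\widehat M=U+LR/B$.

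---

**Theorem 4.1.** *Let Assumption 2.1 hold, and let the network be connected and bidirectional. For every $n\ge2$, $p\in[1,\infty]$ and $\epsilon>0$, Algorithm 1 uses at most $4DB+2D$ rounds and $17B^2+1$ calls per agent, and*
$$M_p\le F(\bar x)\le\widehat M\le M_p+\epsilon.\tag{4.1}$$
*In particular, for $p=\infty$ we have $\widehat M-\epsilon\le M\le\widehat M$, the point $\bar x$ is an $\widehat M$-optimal solution, and $\widehat M>\epsilon$ certifies that no COS exists.*

*Proof.* Put $\eta=LR/B\le\epsilon/3$. With $N$ calls and stepsize $h$, the projected subgradient method has error at most $R^2/(2hN)+hL^2/2$, both at its best iterate and at the mean of its iterates (see [12, Section 3.2]). Thus $0\le w_i-f_i^*\le\eta$, and (2.1) gives $G\le F\le G+\eta$. By Theorem 3.4,
$$M_p\le F(\bar x)\le G(\bar x)+\eta=\widehat M\le\min_XG+3\eta\le M_p+\epsilon.$$
The three steps use $B^2$, $16B^2$ and $1$ calls, and at most $0$, $4DB$ and $2D$ rounds. □

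**Remark 4.2.** An iteration of the method in [8] consists of one exchange and a bounded number of calls. Counted in this way, Theorem 4.1 gives an interval of length
$$O\Big(LR\Big(\frac1{\sqrt k}+\frac Dk\Big)\Big)$$
after $k$ iterations, with an absolute constant. The factors $(\ln k)^2$ and $n^{1/p}$ and the dependence on $p$ have disappeared. In return, we use bidirectional links, a rooted tree, knowledge of $L$, $R$ and $D$, and the local programs (3.3).

A real number can hide arbitrarily much information. We therefore check that the messages remain independent of $n$ when measured in bits.

**Proposition 4.3.** *In the setting of Theorem 4.1, the messages can be rounded to $O(m\ln(2mDB))$ bits each, with the same numbers of rounds and calls, so that (4.1) holds with $2\epsilon$ in place of $\epsilon$.*

*Proof.* Rescale so that $L=R=1$ and $\mu=1/2$, and let $\tau=1/(8DB)$. For a vector $v$, obtain $\tilde v$ by rounding each coordinate toward zero to a multiple of $\tau/\sqrt m$. Then $\|\tilde v\|\le\|v\|$ and $\|\tilde v-v\|\le\tau$. Make the following changes.

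- Parents send $\tilde u_i^t$, and children use it in (3.5).
- A function $h(x)=h(0)+y'x$ is sent as $\tilde h(x)=\tau\lfloor h(0)/\tau\rfloor-\tau+\tilde y'x$.
- The root broadcasts $\tilde v_1^b$, and all agents set $r^{b+1}=P_X(\tilde v_1^b)$.
- In Step 3, each agent rounds its result up to a multiple of $\tau$.

We have $\tilde h\le h$ on $X$, so $\varphi_i^t\le G_i$ still holds there. By induction from the leaves, all slopes have norm at most $3$. By (3.4), $\|u_i^t\|\le1+\frac12+\frac32=3$. Since $\varphi_i^t\ge0$, we also have $-9\le h_i^t(0)\le G_i(0)\le1$. The values in Step 3 lie in $[0,3]$. This proves the bound on the message length.

On the ball of radius $3$, we have $\tilde h\ge h-5\tau$, and $h_j^t-\beta_j+q^b$ is $12$-Lipschitz. Apply Lemma 3.3 at the rounded parent points. Then (3.10), with $\tilde h_j^t$ on the left, loses at most $17B\tau$. Since $\|r^{b+1}-v_1^b\|\le\tau$, (3.8) loses at most $4B\tau$ and (3.11) at most $B\tau$. The bound (3.7) therefore increases by at most $(17D+5)\tau$.

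Step 3 overestimates $G(\bar x)$ by at most $(D+1)\tau$. The total additional error is at most $24D\tau=3/B\le\epsilon$. □

## 5 Lower Complexity Bounds

We next show that the costs in Theorem 4.1 are needed even to decide whether a COS exists or $M>\epsilon$. The constructions adapt the classical resisting oracle [12] and the split chains of [1, 13, 15]. The adaptation is needed because our algorithms have only to output a number.

**Theorem 5.1.** *Fix a strongly connected digraph with $n\ge2$ and diameter $D$, and integers $k\ge0$ and $N\ge1$. Let $J=\lfloor k/D\rfloor+1$ and $m\ge6N+2J$, and let $X$ be the ball of radius $R$ about $0$. Consider a deterministic algorithm that uses at most $k$ rounds, with messages of any length, and at most $N$ calls per agent. There are two instances satisfying Assumption 2.1, with valid subgradient oracles, on which the algorithm runs identically. The first has a COS, and the second has*
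$$M\ge LR\,\max\Big\{\frac1{5\sqrt N},\ \frac1{4J+2}\Big\}.$$

*Proof.* Rescale so that $L=R=1$. It suffices to construct a pair of instances for each of the two terms. Choose agents $P$ and $Q$ such that the distance from $P$ to $Q$ is $D$. All other agents receive the zero function.

*Calls.* Let $a=1/\sqrt{2N}$. When agent $i\in\{P,Q\}$ makes its $s$-th call, at $x$, choose a unit vector $v_{i,s}$ orthogonal to all vectors chosen earlier and to all points queried so far by $P$ and $Q$, including $x$. Return the value $a+\max_{l\le s}v_{i,l}'x$ and the maximizing vector of least index.

After the run, complete these vectors to an orthonormal family $\{v_{i,l}:i\in\{P,Q\},\ l\le2N\}$, with the new vectors orthogonal to all queries of $P$ and $Q$. Dimension $6N$ suffices. For $T\in\{N,2N\}$, define
$$f_i(x)=\Big(a+\max_{l\le T}v_{i,l}'x\Big)_+,\qquad i\in\{P,Q\}.$$
At the $s$-th query of agent $i$ we have $v_{i,l}'x=0$ for all $l\ge s$. The answers are therefore valid for both values of $T$.

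For $T=N$, the unit vector $-a\sum_i\sum_{l\le N}v_{i,l}$ is a COS. For $T=2N$, the unit vector $-a\sum_lv_{i,l}$ shows that $f_i^*=0$. However, every $x\in X$ has $v_{i,l}'x\ge-1/\sqrt{4N}$ for some pair $(i,l)$. Thus $M\ge a-1/\sqrt{4N}>1/(5\sqrt N)$.

*Rounds.* Let $\xi_0=1/\sqrt{2J}$ and $\xi_l=v_l'x$, where the orthonormal vectors $v_1,\dots,v_{2J}$ will be chosen below. For $\theta\in\{0,1\}$, define
$$f_P(x)=\Big(\frac12\sum_{l=0}^{J-1}(\xi_{2l}-\xi_{2l+1})^2+\frac\theta2\,\xi_{2J}^2\Big)^{1/2},\qquad f_Q(x)=\Big(\frac12\sum_{l=1}^{J}(\xi_{2l-1}-\xi_{2l})^2\Big)^{1/2}.$$
These functions are convex and $1$-Lipschitz. They vanish at $\xi_0v_1$ and at $0$, respectively. The oracle returns the gradient where the function is positive, and zero elsewhere.

For $\theta=0$, the unit vector $\xi_0\sum_lv_l$ is a COS. For $\theta=1$, the $2J+1$ quantities being squared sum to $\xi_0$. The Cauchy–Schwarz inequality gives $2(f_P^2+f_Q^2)\ge\xi_0^2/(2J+1)$, and hence $M\ge1/(4J+2)$.

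Say that a call belongs to period $j$ if the number of completed rounds lies in $[(j-1)D,\,jD)$. There are $J$ periods. The calls of $Q$ in period $j$ cannot depend on answers given to $P$ in that period or later. We can therefore generate the calls in $2J$ consecutive groups: those of $Q$ in period 1, those of $P$ in period 1, those of $Q$ in period 2, and so on.

After group $l$, choose $v_l$ orthogonal to $v_1,\dots,v_{l-1}$ and to all queries in groups $1,\dots,l$. Dimension $2N+2J$ suffices. Every query in group $l$ then has $\xi_l=\dots=\xi_{2J}=0$. Odd groups query $f_Q$ and even groups query $f_P$. By the pairing of the coordinates, the answers in group $l$ involve only $v_1,\dots,v_{l-1}$ and do not depend on $\theta$. So the construction is well defined, and the two runs coincide. □

**Remark 5.2.** Suppose that an algorithm as in Theorem 5.1 always returns $\widehat M\in[M,M+\epsilon]$, where $\epsilon\le LR/12$. The first instance forces $\widehat M\le\epsilon$, so the second has $M\le\epsilon$. It follows that
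$$N\ge\Big(\frac{LR}{5\epsilon}\Big)^2,\qquad k\ge D\Big(\frac{LR}{4\epsilon}-\frac32\Big)\ge\frac{DLR}{8\epsilon}.$$
For $p=\infty$, Algorithm 1 attains both orders at once. Since $n^{-1/p}M\le M_p\le M$, the same conclusion holds with other constants for $p\ge\ln n$. We do not claim optimality on every graph for smaller $p$.

## 6 General Directed Graphs

The correction (3.5) needs a link from parent to child. Without such links we can keep the local part of the algorithm and merge the cuts with entropic weights, in the manner of [11]. In this section $p=\infty$ and the agents know $n$.

**Theorem 6.1.** *Let Assumption 2.1 hold on any strongly connected digraph. Let $\epsilon>0$, $B=\lceil3LR/\epsilon\rceil$ and $H=\lceil\sqrt{9\ln n+1}\,\rceil$. The agents can compute $\bar x$ and $\widehat M$ satisfying (4.1) for $p=\infty$ with at most $4DB\min\{H,B\}+2D$ rounds and $35B^2+1$ calls per agent.*

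*Proof.* Keep Steps 1 and 3 of Algorithm 1, collecting along the inward tree and broadcasting along the outward tree. It suffices to replace Step 2 by a procedure with $G(\bar x)-\min_XG\le2LR/B$.

If $H>B$, run $B^2$ projected subgradient steps on $G$ with stepsize $R/(LB)$, and average the iterates. In each step the agents forward the largest value $g_i$ together with its subgradient, and the root broadcasts the next point. This takes $2DB^2$ rounds and has error at most $LR/B$.

Now let $H\le B$. Use $T=2HB$ stages, with
$$\mu=\frac{R}{LH},\qquad K=\Big\lceil\frac{16B}{H}\Big\rceil,\qquad \kappa=\frac1{9\mu L^2},\qquad \Psi(\sigma)=\frac1\kappa\ln\sum_{i=1}^ne^{\kappa\sigma_i}.$$
Start from $r^1=0$, $s_i^1=0$ and $\sigma^0=0$. In stage $b$, perform part (a) and set
$$\hat\sigma_i^b=\sigma_i^{b-1}+\ell_i^b(r^b),\qquad \lambda^b=\nabla\Psi(\hat\sigma^b),\qquad \bar\ell^b=\sum_i\lambda_i^b\ell_i^b,$$
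$$r^{b+1}=P_X\Big(r^b-\frac\mu2\nabla\bar\ell^b\Big),\qquad \sigma_i^b=\sigma_i^{b-1}+\ell_i^b(r^{b+1}).$$
Then apply (3.6) with $v_i^b=r^{b+1}$. The output is $\bar x=\frac1T\sum_br^{b+1}$.

The root obtains $\nabla\bar\ell^b$ by summing the vectors $e^{\kappa\hat\sigma_i^b}(1,\nabla\ell_i^b)$ along the inward tree. A stage thus takes $2D$ rounds. In total there are $4DHB$ rounds and $TK\le34B^2$ calls per agent.

The function $\Psi$ is convex and satisfies $v'\nabla^2\Psi\,v\le\kappa\|v\|_\infty^2$. Use convexity between $\sigma^{b-1}$ and $\hat\sigma^b$, and the Hessian bound between $\hat\sigma^b$ and $\sigma^b$. With $\|\nabla\ell_i^b\|\le3L$ and $q^b$ as in Section 3.3, this gives
$$\Psi(\sigma^b)-\Psi(\sigma^{b-1})\le(\bar\ell^b+q^b)(r^{b+1}).$$
The point $r^{b+1}$ minimizes $\bar\ell^b+2q^b$ over $X$, and $\bar\ell^b\le G$ on $X$. For a minimizer $x^*$ of $G$, it follows that
$$(\bar\ell^b+2q^b)(r^{b+1})\le G(x^*)+\frac{\|x^*-r^b\|^2-\|x^*-r^{b+1}\|^2}{\mu}.$$
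Add these inequalities and sum over $b$. Since $\sigma_i^T\le\Psi(\sigma^T)$ and $\Psi(0)=9\mu L^2\ln n$, we obtain for every $i$
$$\sum_{b=1}^T(\ell_i^b+q^b)(r^{b+1})\le T\,G(x^*)+\frac{R^2}{\mu}+9\mu L^2\ln n.$$

The proof of (3.9) uses only part (a) and (3.6). It shows that the left-hand side is at least $Tg_i(\bar x)-T\delta-\mu L^2/2$. Therefore
$$g_i(\bar x)-G(x^*)\le\frac{R^2}{\mu T}+\frac{\mu L^2H^2}{T}+\delta\le\frac{2LR}{B}.$$
As $G(x^*)\ge0$, the same bound holds for $G(\bar x)-G(x^*)$. □

**Remark 6.2.** In the iteration count of Remark 4.2, the interval now has length $O(LR(k^{-1/2}+D\sqrt{\ln n}/k))$. For $k\ge D^2\ln n$ this matches the lower bound of Theorem 5.1, on every digraph allowed in [8].

## 7 Conclusions

For Lipschitz convex objectives on a connected bidirectional network, the minimum error can be computed to any accuracy $\epsilon\le LR$ with $O(DLR/\epsilon)$ rounds and $O((LR/\epsilon)^2)$ calls per agent. For a given diameter, neither these counts nor the message length depends on the number of agents. For $\epsilon\le LR/12$, both counts are optimal among deterministic algorithms in high dimension. On general digraphs our round bound exceeds the lower bound by a factor of at most $O(\sqrt{\ln n})$. We have not determined whether $O(DLR/\epsilon)$ rounds of short messages suffice there uniformly in $n$ and $\epsilon$.
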